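# Distributed Reinforcement Learning for Decentralized Linear Quadratic Control at the Optimal Rate: Stationary Points and Global Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a network of agents, each observing part of the state and a local cost, can learn static local controllers for an unknown linear system. Li, Tang, Zhang and Li showed that $O(\epsilon^{-4})$ samples suffice to bring the squared gradient norm below $\epsilon$. We prove that the optimal rate is $\epsilon^{-1}$, up to logarithmic factors. Our first algorithm attains it with the same cost feedback, scalar messages and local storage as theirs. Our second algorithm gives one agent more memory. It attains the same rate with a constant polynomial in the problem parameters, and its output is also within $\sqrt\epsilon$ of the global optimum over all stabilizing static decentralized controllers. Both algorithms run on one trajectory without resets. A lower bound shows that neither rate can be improved, even by a centralized learner that knows the dynamics.

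## 1 Introduction

The sample complexity of reinforcement learning for centralized linear quadratic (LQ) control is by now well understood [5–8]. Decentralized LQ control is harder. The cost need not be gradient dominated, the stabilizing controllers can form many connected components [9], and no agent sees the whole state or the whole cost.

We consider the problem posed by Li, Tang, Zhang and Li [1]. Each of $N$ agents applies a static gain to its own observation, receives a local cost, and exchanges a few scalars per time step with its neighbors. The agents seek to minimize the average cost $J$. The main theorem of [1] states that their algorithm ZODPO finds, with constant probability, a controller whose squared gradient norm is at most $\epsilon$, using

$$
\Theta\Big(\frac{n_K^3}{\epsilon^4}\max\Big\{n\beta_0^2,\frac{N}{1-\rho_W}\Big\}\Big)\tag{1}
$$

samples. Here $n_K$ is the number of controller parameters, $n$ is the state dimension, $\beta_0$ is a mixing constant, and $\rho_W$ is the consensus rate of the network. Improving this bound and approaching the global optimum are both left open in [1].

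### 1.1 Our contributions

The table summarizes our results. It omits logarithms and system constants. The network diameter is $d_G$, and $\Lambda$ is a finite quantity, independent of $\epsilon$, that bounds the length of descent paths of $J$.

| | Samples | Output | Memory |
|---|---|---|---|
| ZODPO [1] | order $\epsilon^{-4}$, see (1) | stationary | local |
| Theorem 1 | $n_K^2d_G(1+\min\{\Lambda,\epsilon^{-1/2}\})\,\epsilon^{-1}$ | stationary | local |
| Theorem 2 | $\mathrm{poly}(n_K)\,\epsilon^{-1}$ | stationary, and globally $\sqrt\epsilon$-optimal | a model at one agent |
| Theorem 3 | at least $\epsilon^{-1}$ | either goal | unrestricted |

Theorem 1 lowers the exponent in (1) from $4$ to $1$ under the resource limits of ZODPO. Theorem 2 reaches the global optimum, possibly in another component of the stabilizing set, while applying only the initial controller and bounded impulses. Both hold with probability $1-\delta$ at a cost polylogarithmic in $1/\delta$. Theorem 3 shows that both are optimal in $\epsilon$ up to logarithms.

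### 1.2 Related work

a) *Learning structured controllers.* We state all rates for squared gradient norm at most $\epsilon$. Jing et al. [2] use $O(\epsilon^{-3})$ cost evaluations under an additional locality assumption on the costs. Takakura and Sato [3] use $\tilde O(\epsilon^{-3})$ rollouts for centralized learning of structured output feedback. Zhang et al. [4] use $\tilde O(\epsilon^{-2})$ rollouts for output feedback, with no process noise and with pairs of rollouts sharing an initial state. We know of no earlier $\tilde O(\epsilon^{-1})$ bound for the problem of [1].

b) *Global guarantees.* For centralized state feedback, a cost gap $\gamma$ is reached with $\tilde O(1/\gamma)$ samples [6–8]. Decentralized global guarantees are known under special structure, such as quadratic invariance [10] or partial nestedness [11]. We assume no such structure.

c) *Stochastic optimization.* Algorithm 1 uses higher-order derivative estimates in the manner of Polyak and Tsybakov [12], see also [13]. Its normalized steps and recursive gradient estimate come from SPIDER [14] and its Hessian-vector version [15]. For general smooth functions in high dimension, these methods meet a barrier at $\epsilon^{-3/2}$ [15]. We pass it by bounding the length of the descent path with an argument of Kurdyka [16], see also [17]. Variance reduction under a global Kurdyka–Łojasiewicz inequality is studied in [18]. We do not assume that inequality.

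d) *Model-based learning.* Algorithm 2 uses the Youla parameterization around a stable loop, as in [19, 20], and a residual test in the spirit of robust system level synthesis [21]. Learning about hidden states from observed costs appears in [22], for centralized control with dynamic policies.

*Notations.* We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For sequences of matrices $X=(X_k)_{k\in\mathbb Z}$ and $Y$, the product $XY$ is their convolution, and

$$
\|X\|_1=\sum_k|X_k|,\qquad \langle X,Y\rangle=\sum_k\operatorname{tr}(X_k^\top Y_k).
$$

Both $\|XY\|_1$ and $|\langle X,Y\rangle|$ are at most $\|X\|_1\|Y\|_1$. A matrix is identified with a sequence supported at $k=0$. A sequence is causal if it vanishes for $k<0$. The letters $q,q_0,q_1,\dots$ denote universal positive integers.

## 2 Problem Formulation

The system is

$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,
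$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and the $w(t)$ are i.i.d. $\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succ0$. Agent $i$ chooses a block $u_i\in\mathbb R^{m_i}$ of $u$. It observes a subvector $y_i=x_{\mathcal I_i}\in\mathbb R^{n_i}$ and the cost $c_i=x^\top Q_ix+u^\top R_iu$, where $m_i,n_i\ge1$. Some state coordinates may be observed by no agent. The matrices $A,B,\Sigma_w,Q_i,R_i$ are unknown.

Stack the observations as $y=Cx\in\mathbb R^p$. A *gain* is a matrix $K=\operatorname{blkdiag}(K_1,\dots,K_N)$, acting by $u=Ky$. We identify it with a vector of dimension $n_K=\sum_im_in_i$. Note that $|KC|=|K|$ and $N,m,p\le n_K$.

Let $c,Q,R$ be the averages of $c_i,Q_i,R_i$ over the agents, and put

$$
A_K=A+BKC,\qquad Q_K=Q+C^\top K^\top RKC.
$$

On the set $\mathcal K_{\rm st}$ of gains for which $A_K$ is stable, the long-run average of $\mathbb E\,c(t)$ is

$$
J(K)=\operatorname{tr}(Q_K\Sigma_K),\qquad \Sigma_K=\sum_{t\ge0}A_K^t\Sigma_w(A_K^\top)^t.\tag{2}
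$$

Let $J^*=\inf_{\mathcal K_{\rm st}}J$.

**Assumption 1.** The pair $(A,B)$ is controllable, $Q_i,R_i\succeq0$, and $Q,R\succ0$.

**Assumption 2.** Each agent knows its block of some $K_0\in\mathcal K_{\rm st}$, the number $n_K$, and an integer $\kappa\ge2$ with

$$
\max\{\|B\|,\|R\|,\|Q^{-1}\|,\|R^{-1}\|,\|\Sigma_w^{-1}\|,J(K_0)\}\le\kappa .
$$

These cover the same systems as [1]. The bound $\kappa$ replaces the constants needed there to tune ZODPO.

The agents communicate over a connected undirected graph. Let $d_G\le N$ be its diameter, or $1$ if $N=1$. In place of a consensus matrix, we fix a breadth-first spanning tree rooted at agent 1. By passing partial sums up the tree and the total back down, all agents learn the sum of $N$ local scalars in $2d_G$ steps, with at most one scalar per edge per step. We call this a *network sum*.

The consensus matrix $W$ of [1] satisfies $|[W^t]_{ij}-1/N|\le\rho_W^t$. Its $t$-th power is therefore positive once $\rho_W^t<1/N$, so $d_G\le1+\log N/(1-\rho_W)$.

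Every time step counts as one sample, including the steps spent on communication.

## 3 Algorithm Design

### 3.1 Review: Zero-Order Distributed Policy Optimization

ZODPO estimates the gradient by $(n_K/r)\hat J(K+rD)D$, where $D$ is a random unit vector and $\hat J$ is a consensus estimate of the cost. To control the bias, it takes $r$ of order $\sqrt\epsilon$ and rollouts of length of order $\epsilon^{-1}$. The resulting variance leads to order $\epsilon^{-3}$ iterations.

Our first algorithm keeps $r$ independent of $\epsilon$, uses rollouts of logarithmic length, and updates its gradient estimate along the path.

### 3.2 Our First Algorithm: High-Order Distributed Policy Optimization

For an integer $\ell\ge1$, define

$$
a_j=\frac{(-1)^{j+1}\,\ell\,(\ell!)^2}{j\,(\ell+j)!\,(\ell-j)!},\qquad 0<|j|\le\ell .
$$

These are the classical central difference weights: $a_j$ is the derivative at $0$ of the Lagrange basis polynomial of the node $j/\ell$, for the nodes $-1,-1+1/\ell,\dots,1$. Hence $\sum_ja_jh(j/\ell)=h'(0)$ for every polynomial $h$ of degree at most $2\ell$. Also $\sum_ja_j=0$, and $|a_j|\le\ell/|j|$ gives $\sum_j|a_j|\le2\ell^2$.

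A *rollout* of a gain $K'$ applies $K'$ from the current state, reads the local costs $L$ steps later, and averages them by a network sum. All agents obtain the result $\hat c(K')$. During any network sum, the last gain stays in use.

To form a sample, the agents draw a fresh gain $D$ with independent uniform entries $\pm n_K^{-1/2}$, each agent drawing its own block. Thus $|D|=1$. Using one new rollout per term, they compute one of

$$
\begin{aligned}
\mathsf g(K)&=\frac{n_K}{r}\sum_ja_j\,\hat c\Big(K+\frac{rj}{\ell}D\Big)\,D,\\
\mathsf h(K,V)&=\frac{n_K}{r^2}\sum_{j,k}a_ja_k\,\hat c\Big(K+\frac{rj}{\ell}D+\frac{rk}{\ell}V\Big)\,D .
\end{aligned}\tag{3}
$$

These estimate $\nabla J(K)$ and $\nabla^2J(K)V$.

**Algorithm 1.** Set $K(0)=K_0$. For $s=0,1,2,\dots$:

- *Step 1: Gradient estimation.* If $P$ divides $s$, let $g(s)$ be the average of $bP$ samples $\mathsf g(K(s))$. Otherwise let $g(s)$ be $g(s-1)$ plus $\eta$ times the average of $b$ samples $\mathsf h(K(s-1),V(s-1))$.
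- *Step 2: Stopping test.* Compute $|g(s)|^2$ by a network sum. If $|g(s)|\le7\gamma/8$, return $K(s)$.
- *Step 3: Policy update.* Set $V(s)=-g(s)/|g(s)|$ and $K(s+1)=K(s)+\eta V(s)$.

Agent $i$ handles only its own blocks of $K,D,V,g$ and the running sums. It therefore stores $O(m_in_i)$ scalars besides its tree neighbors. As in ZODPO, learning uses only the observed costs.

### 3.3 Our Second Algorithm: Policy Search on a Cost Surrogate

The second algorithm estimates four sequences that determine $J(K)-J(K_0)$ for all stabilizing $K$ at once (Lemma 6). It does not identify the hidden state or the cost matrices.

**Algorithm 2.**

- *Step 1: Data collection.* For each $\tau=0,\dots,L$, run $b'$ episodes of type $\tau$. An episode has local times $-2L,\dots,2L$ and input
$$
u(t)=K_0y(t)+\xi\,\mathbf 1_{\{t=0\}}+\xi'\,\mathbf 1_{\{t=\tau\}},
$$
where $\xi,\xi'\in\{\pm1\}^m$ are fresh, independent and uniform. Each agent draws its own coordinates. After the episode, with $K_0$ still in use, agent 1 collects $\xi$, $\xi'$, $y(-L),\dots,y(L)$ and $S=\sum_{t=0}^{2L}c(t)$, using one network sum per scalar.

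- *Step 2: Averaging.* For $0\le k\le L$, agent 1 computes
$$
\hat G_k=\operatorname{avg}y(k)\xi^\top,\qquad
\hat\Phi_k=\operatorname{avg}y(0)y(-k)^\top,\qquad
\hat\Psi_k=\operatorname{avg}\tfrac12S\,\xi\,y(-k)^\top
$$
over the episodes of type $0$, and $\hat\Gamma_k=\operatorname{avg}\tfrac12S\,\xi'\xi^\top$ over those of type $k$. It then sets $\hat G_0=0$, and $\hat\Phi_{-k}=\hat\Phi_k^\top$, $\hat\Gamma_{-k}=\hat\Gamma_k^\top$ for $k\ge1$. All other terms are zero.

- *Step 3: Surrogate.* For a gain $K$ with $\Delta=K-K_0$, let $\hat M$ be the sequence supported on $\{0,\dots,L\}$ with $\hat M_0=\Delta$ and $\hat M_k=\Delta\sum_{j=1}^k\hat G_j\hat M_{k-j}$ for $1\le k\le L$. Define
$$
\begin{aligned}
\hat f(K)&=2\langle\hat M,\hat\Psi\rangle+\langle\hat M,\hat\Gamma\hat M\hat\Phi\rangle,\\
\hat{\mathcal K}&=\{K:\ \|\hat M\|_1\le2\mu,\ \ \|\hat M-\Delta-\Delta\hat G\hat M\|_1\le\mu^5\nu\}.
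\end{aligned}
$$

- *Step 4: Global search.* Let $K(0)$ minimize the polynomial $\hat f$ over $\hat{\mathcal K}$. This set is compact and contains $K_0$.

- *Step 5: Descent.* Starting from $K(0)$, agent 1 iterates Steps 2 and 3 of Algorithm 1 offline. The $k$-th coordinate of $g(s)$ is $r^{-1}\sum_ja_j\hat f(K(s)+(rj/\ell)e_k)$, where $e_k$ is the $k$-th coordinate gain. Agent 1 then sends each agent its block of the result.

The estimates occupy $O(L(m+p)^2)$ scalars at agent 1. Every other agent stores $O((L+m_i)n_i)$ scalars.

## 4 Theoretical Analysis

We begin with two properties of $J$, proved in the appendices. Let

$$
\mathcal Q=\{K\in\mathcal K_{\rm st}:J(K)\le J(K_0)+1\}.
$$

**Lemma 1 (Analyticity).** *The set $\mathcal Q$ is compact, and there is $q_0$ such that $\beta=\kappa^{q_0}$ has the following properties. First, $\operatorname{tr}\Sigma_w\le\beta$. Second, for every $K\in\mathcal Q$ and every complex gain $K'$ with $|K'-K|<5/\beta$,*

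$$
|K'|\le\beta,\qquad\|Q_{K'}\|\le\beta,\qquad\|A_{K'}^t\|\le\beta e^{-t/\beta}\quad(t\ge0).
$$

*Third, $J$ extends holomorphically to this ball with $|J|\le\beta$, and at its real points the first three derivatives of $J$ have operator norm at most $\beta$.*

Define, with $\inf\emptyset=\infty$,

$$
\psi(t)=\inf\{|\nabla J(K)|:K\in\mathcal K_{\rm st},\ J(K)=t\},\qquad
\Lambda=\int_{J^*}^{J(K_0)}\frac{dt}{\psi(t)} .
$$

**Lemma 2 (Uniform length bound).** *We have $\Lambda\le\beta\Lambda_0$, where $\Lambda_0<\infty$ depends only on $n$ and $(m_i,\mathcal I_i)_{i=1}^N$.*

Given $\epsilon,\delta\in(0,1)$, both algorithms use

$$
\gamma=\sqrt\epsilon,\quad
\ell=\Big\lceil q_1\log\frac{\kappa n_K}{\epsilon\delta}\Big\rceil,\quad
L=\beta\ell,\quad r=\frac1\beta,\quad \eta=\frac{\gamma}{16\beta},
$$

where $q_1$ is sufficiently large.

**Theorem 1 (Optimal rate with local storage).** *Run Algorithm 1 with*

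$$
P=\lceil1/\gamma\rceil,\qquad b=\lceil4096\,n_K\sigma^2\ell/\gamma\rceil,\qquad\text{where }\sigma=1440\sqrt{n_K}\,\beta^{10}\ell^5 .
$$

*With probability at least $1-\delta$, both of the following hold.*

1. *Every gain applied is stabilizing, $|x(t)|\le\kappa^q\sqrt\ell$ throughout, and $J(K(s))$ decreases in $s$.*
2. *The algorithm returns $\hat K$ with $|\nabla J(\hat K)|^2\le\epsilon$ after at most*
$$
(\kappa\ell)^q\,\frac{n_K^2\,d_G}{\epsilon}\Big(1+\min\{\Lambda,\epsilon^{-1/2}\}\Big)\tag{4}
$$
*time steps.*

**Theorem 2 (Global optimality with polynomially many samples).** *For suitable $q_2,q_3$, run Algorithm 2 with*

$$
\mu=(\kappa n_K)^{q_2},\qquad
\nu=\frac{\gamma}{32\sqrt{n_K}\,\beta\ell^2\mu^{14}},\qquad
b'=\big\lceil(\kappa n_K\ell)^{q_3}/\nu^2\big\rceil .
$$

*It uses at most $(\kappa n_K\ell)^q/\epsilon$ time steps. With probability at least $1-\delta$, it returns $\hat K\in\mathcal K_{\rm st}$ with*

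$$
|\nabla J(\hat K)|^2\le\epsilon\qquad\text{and}\qquad J(\hat K)\le J^*+\sqrt\epsilon .\tag{5}
$$

*If Step 4 is replaced by $K(0)=K_0$, the output is still stabilizing and satisfies the first inequality, and the whole computation takes at most $(\kappa n_K\ell)^q/\epsilon$ arithmetic operations.*

**Theorem 3 (Lower bound).** *Fix either one of the two goals in (5). Let $\epsilon\in(0,1)$ and $\delta\in(0,1/4)$. There are two systems with $N=3$ and $n=4$, satisfying Assumptions 1 and 2 with $K_0=0$ and $\kappa=37$, with the following property. Suppose that on each of them an algorithm returns a stabilizing gain meeting the goal, within $T$ steps and with probability at least $1-\delta$. Then*

$$
T\ge\frac7\epsilon\log\frac1{4\delta}.
$$

*This holds even if the algorithm is centralized, knows $A,B,Q_i,R_i$, observes the full state, and uses arbitrary inputs and resets.*

We add some comments.

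- **Sample complexity.** By Lemma 2, the bound (4) is $\tilde O(1/\epsilon)$ uniformly over all systems with a given information pattern and a given $\kappa$. No nondegeneracy of the stationary points is needed, and the algorithm does not know $\Lambda$.

- **Dependence on dimension.** We do not prove that $\Lambda_0$ is polynomial in the dimensions. Whatever its size, (4) is at most a polynomial times $\epsilon^{-3/2}$. If $|\nabla J|^2\ge\alpha(J-J^*)$ on $\mathcal Q$, then $\Lambda\le2\sqrt{\kappa/\alpha}$. Theorem 2 removes $\Lambda$ for every system. The exponent $q$ is not optimized. Like the constants of [1], $\kappa$ depends implicitly on the dimension, since $n\le\kappa^3$.

- **Optimization landscape.** Theorems 2 and 3 show that a global cost gap $\gamma$ takes $\tilde\Theta(\gamma^{-2})$ samples, against $\tilde O(\gamma^{-1})$ for centralized state feedback. In our lower bound, the difference comes from having to compare two separated local minima. Step 4 of Algorithm 2 uses no samples, but we do not claim that it runs in polynomial time.

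## 5 Proof of Theorem 1

*Notations.* Let $\mathcal Q^+$ be the set of real gains within distance $2r$ of $\mathcal Q$.

A quantity is *negligible* if it is at most $e^{-\ell}$ times a universal polynomial in $\kappa,n_K,1/\epsilon,1/\delta,\ell$ that does not depend on $q_1$. Only finitely many such quantities occur. We choose $q_1$ last, so that each lies below the inverse-polynomial threshold required of it.

We use Azuma's inequality in the following form. A sum of at most $k$ martingale differences, each bounded by $h$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2kh^2))$.

*Proof outline.* We first replace the noise by a bounded one and control the rollouts (Section 5.1). We then show that the samples (3) have negligible bias (Section 5.2), and that accurate estimates produce a short path (Section 5.3). Section 5.4 combines these facts.

### 5.1 Bounding the Cost Estimation Error

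Let $\omega^2=10\beta\ell$ and $\bar w(t)=w(t)\mathbf 1_{\{|w(t)|\le\omega\}}$. The Gaussian bound of [23] states that

$$
\mathbb P\big(|w|^2>\operatorname{tr}\Sigma_w+2|\Sigma_w|\sqrt t+2\|\Sigma_w\|t\big)\le e^{-t}.
$$

Taking $t=2\ell$ gives

$$
\mathbb P(\bar w(t)\ne w(t))\le e^{-2\ell}.\tag{6}
$$

The $\bar w(t)$ are i.i.d. and have mean zero by symmetry. By Cauchy–Schwarz and $\mathbb E|w|^4\le3\beta^2$, their covariance $\bar\Sigma$ satisfies $\|\bar\Sigma-\Sigma_w\|\le2\beta e^{-\ell}$.

The *auxiliary run* of an algorithm uses $\bar w$ in place of $w$, with the same internal randomness. It is only a device of the proof, and $J$ always refers to the original noise.

**Lemma 3.** *Consider the auxiliary run of Algorithm 1. As long as all applied gains lie in $\mathcal Q^+$, we have $|x(t)|\le6\beta^3\omega$ and $0\le c(t)\le360\beta^8\ell$. Moreover, the conditional mean of $\hat c(K')$, given the history before its rollout, differs negligibly from $J(K')$.*

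*Proof.* Suppose a gain is first applied at a state $x$. By Lemma 1, the state $t$ steps later has norm at most $\beta e^{-t/\beta}|x|+2\beta^2\omega$. Each gain is held for at least $L$ steps, and $\beta e^{-L/\beta}=\beta e^{-\ell}\le1/2$. By induction, every rollout starts from a state of norm at most $4\beta^2\omega$. The bounds on $x(t)$ and $c(t)$ follow.

The conditional mean of $\hat c(K')$ is

$$
(A_{K'}^Lx)^\top Q_{K'}A_{K'}^Lx+\sum_{t<L}\operatorname{tr}\big(Q_{K'}A_{K'}^t\bar\Sigma(A_{K'}^\top)^t\big).
$$

By Lemma 1, the first term is negligible. So are the effects of replacing $\bar\Sigma$ by $\Sigma_w$ and of extending the sum to infinity. The result is (2). ∎

### 5.2 Bounding the Derivative Estimation Error

**Lemma 4.** *Let $K\in\mathcal Q$ and $|D|=|V|=1$. Then*

$$
\Big|\sum_ja_jJ\big(K+\tfrac{rj}\ell D\big)-r\langle\nabla J(K),D\rangle\Big|\le2\beta\ell^24^{-\ell},\tag{7}
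$$

$$
\Big|\sum_{j,k}a_ja_kJ\big(K+\tfrac{rj}\ell D+\tfrac{rk}\ell V\big)-r^2\langle\nabla^2J(K)V,D\rangle\Big|\le16\beta\ell^44^{-\ell}.\tag{8}
$$

*In the setting of Lemma 3, every coordinate of $\mathsf g(K)$ and $\mathsf h(K,V)$ is bounded by $\sigma$. Their conditional means, given the history before the sample, differ negligibly from $\nabla J(K)$ and $\nabla^2J(K)V$.*

*Proof.* By Lemma 1, the function $J(K+r\zeta D+r\zeta'V)$ is holomorphic and bounded by $\beta$ near the polydisc $|\zeta|,|\zeta'|\le2$. Its Taylor coefficient of order $(j,k)$ is thus at most $\beta2^{-j-k}$ in modulus.

The difference formulas are exact on monomials of degree at most $2\ell$ in each variable. On every other monomial the true derivative vanishes, and the formulas are bounded by $2\ell^2$ and $4\ell^4$ respectively. Since

$$
\sum_{j>2\ell}2^{-j}=4^{-\ell},\qquad\sum_{\max(j,k)>2\ell}2^{-j-k}\le4\cdot4^{-\ell},
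$$

we obtain (7) and (8).

All gains in (3) lie in $\mathcal Q^+$. By Lemma 3, each coordinate of either sample is at most $\sqrt{n_K}\,\beta^2\cdot4\ell^4\cdot360\beta^8\ell=\sigma$. For the means, condition on $D$ and apply Lemma 3 to each rollout. Then use (7) or (8), and average over $D$ with $\mathbb E[n_K\langle X,D\rangle D]=X$. ∎

### 5.3 Analysis of the Descent Path

The next lemma is deterministic and serves both algorithms.

**Lemma 5.** *Iterate Steps 2 and 3 of Algorithm 1 from $K(0)\in\mathcal Q$. Suppose that at each iteration $s<s_1$ the algorithm does not stop and*

$$
|g(s)-\nabla J(K(s))|\le\gamma/8.\tag{9}
$$

*Then $J(K(0))>\dots>J(K(s_1))$, all these gains lie in $\mathcal Q$, and $s_1\eta\le8\kappa/\gamma$. If $K(0)=K_0$, then also $s_1\eta\le2\Lambda$.*

*Proof.* Suppose $K(s)\in\mathcal Q$, and let $K'$ lie on the segment from $K(s)$ to $K(s+1)$. By Lemma 1 and (9),

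$$
|\nabla J(K')-g(s)|\le\gamma/8+\beta\eta=3\gamma/16,
$$

while $|g(s)|>14\gamma/16$. Hence $|\nabla J(K')|\ge\gamma/2$, and

$$
-\langle\nabla J(K'),V(s)\rangle\ge|g(s)|-\tfrac{3\gamma}{16}
\ge\tfrac{11}{17}\big(|g(s)|+\tfrac{3\gamma}{16}\big)\ge\tfrac12|\nabla J(K')|.
$$

So $J$ decreases along the segment and $K(s+1)\in\mathcal Q$.

Parameterize the whole polygonal path by arc length $\lambda$. We have shown that $dJ/d\lambda\le-\frac12\max\{\psi(J),\gamma/2\}$ on each segment. Changing variables from $\lambda$ to $J$ gives

$$
s_1\eta\le2\int_{J^*}^{J(K(0))}\frac{dt}{\max\{\psi(t),\gamma/2\}} .
$$

Both bounds follow, since $J(K(0))\le2\kappa$. ∎

### 5.4 Proving Stability and the Performance Bound

Halt the auxiliary run at the first iteration at which (9) fails, if there is one. By Lemma 5, every iterate reached by this run lies in $\mathcal Q$ and has index at most

$$
\bar s=\eta^{-1}\min\{2\Lambda,8\kappa/\gamma\}.
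$$

Lemmas 3 and 4 therefore apply throughout the halted run.

Fix $s\le\bar s$, and let $s_0$ be the largest multiple of $P$ not exceeding $s$. The estimate $g(s)$ is a weighted sum of at most $2bP$ samples, drawn in iterations $s_0,\dots,s$. Each weight is at most $1/(bP)$, because $\eta P\le1$. The error $g(s)-\nabla J(K(s))$ has three parts.

1. *Taylor remainders.* Replacing $\nabla J(K(t+1))-\nabla J(K(t))$ by $\eta\nabla^2J(K(t))V(t)$ for $s_0\le t<s$ costs at most $P\beta\eta^2/2\le\gamma/256$ in total.

2. *Biases.* The weights sum to at most $2$, so the total bias is negligible by Lemma 4.

3. *Fluctuations.* Subtract from each weighted sample its conditional mean, and set the difference to zero if the run has already ended. Each coordinate is then a sum of at most $2bP$ martingale differences bounded by $2\sigma/(bP)$. It exceeds $\gamma/(16\sqrt{n_K})$ in absolute value with probability at most
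$$
2\exp\Big(-\frac{\gamma^2bP}{4096\,n_K\sigma^2}\Big)\le2e^{-\ell}.
$$

Take a union bound over coordinates and over $s$. Outside an event of probability $2n_K(\bar s+1)e^{-\ell}\le\delta/2$, the fluctuation has norm at most $\gamma/16$ at every iteration reached, so (9) never fails. The run then ends at Step 2, and its output satisfies

$$
|\nabla J(\hat K)|\le7\gamma/8+\gamma/8=\gamma.
$$

Statement 1 follows for this run from Lemmas 1, 3 and 5.

We now count time steps. There are at most $1+\bar s/P\le1+16\beta\min\{2\Lambda,8\kappa/\gamma\}$ blocks of $P$ iterations. Each block uses at most $2bP$ samples and $P$ further network sums. Each sample uses at most $4\ell^2$ rollouts of $L+1+2d_G$ steps. Since $bP=O(n_K^2\beta^{20}\ell^{11}/\epsilon)$, the halted run lasts at most $T$ steps, where $T$ is deterministic and bounded by (4).

Finally, by (6), the true and auxiliary runs agree for $T$ steps except with probability $Te^{-2\ell}\le\delta/2$. This proves Theorem 1. ∎

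## 6 Proof of Theorem 2

*Proof outline.* We express $J$ through four sequences, show that Step 2 estimates them, and bound the error of the surrogate uniformly on $\hat{\mathcal K}$.

### 6.1 Representing the Cost

Write $u=K_0y+v$ and $A_0=A_{K_0}$. Then $c=|z|^2$ for

$$
z=Ex+F_0v,\qquad
E=\begin{bmatrix}Q^{1/2}\\R^{1/2}K_0C\end{bmatrix},\qquad
F_0=\begin{bmatrix}0\\R^{1/2}\end{bmatrix}.
$$

The causal impulse responses from $v$ to $y$ and to $z$ are $G$ and $F$, where $G_0=0$, and $G_k=CA_0^{k-1}B$, $F_k=EA_0^{k-1}B$ for $k\ge1$.

Let $(x^\circ,y^\circ,z^\circ)$ be the stationary process with $v=0$. For $k\ge0$, define

$$
\Phi_k=\mathbb E[y^\circ(0)y^\circ(-k)^\top],\qquad
\Psi_k=\sum_{j\ge0}F_j^\top\,\mathbb E[z^\circ(j)y^\circ(-k)^\top],\qquad
\Gamma_k=\sum_{j\ge0}F_j^\top F_{j+k}.
$$

For $k\ge1$, put $\Phi_{-k}=\Phi_k^\top$, $\Gamma_{-k}=\Gamma_k^\top$ and $\Psi_{-k}=0$.

For a gain $K$ with $\Delta=K-K_0$, let $M=M(K)$ be the causal sequence with $M_0=\Delta$ and $M_k=\Delta CA_K^{k-1}B\Delta$ for $k\ge1$.

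**Lemma 6.** *As formal causal series, $M=\Delta(I-G\Delta)^{-1}=(I-\Delta G)^{-1}\Delta$. The gain $K$ is stabilizing if and only if $\|M\|_1<\infty$. In that case*

$$
f(K):=J(K)-J(K_0)=2\langle M,\Psi\rangle+\langle M,\Gamma M\Phi\rangle.\tag{10}
$$

*Proof.* Identify causal sequences with power series in $\zeta$. Let $\mathcal R_K=(I-\zeta A_K)^{-1}$ and $\mathcal R_0=(I-\zeta A_0)^{-1}$. Then $G=\zeta C\mathcal R_0B$ and $M=\Delta+\zeta\Delta C\mathcal R_KB\Delta$.

The identity $\mathcal R_K=\mathcal R_0+\zeta\mathcal R_KB\Delta C\mathcal R_0$ gives $\Delta C\mathcal R_K=MC\mathcal R_0$. Hence $M=\Delta+MG\Delta$, which proves the first claim. Also

$$
\mathcal R_K=\mathcal R_0+\zeta\mathcal R_0B\Delta C\mathcal R_K=\mathcal R_0+\zeta\mathcal R_0BMC\mathcal R_0 .
$$

If $M$ is summable, then so is $(A_K^t)_{t\ge0}$, and $K$ is stabilizing. The converse follows from the definition of $M$.

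Now let $K$ be stabilizing, and drive its stationary closed loop with the same noise as $x^\circ$. The difference $\tilde x=x-x^\circ$ obeys $\tilde x(t+1)=A_K\tilde x(t)+B\Delta y^\circ(t)$. Therefore $v=\Delta y=My^\circ$ and $z=z^\circ+FMy^\circ$.

Expand $J(K)=\mathbb E|z(0)|^2$. The first term is $J(K_0)$. By stationarity, the cross term is

$$
2\sum_{j,k\ge0}\mathbb E\big[z^\circ(0)^\top F_jM_ky^\circ(-j-k)\big]=2\langle M,\Psi\rangle .
$$

With $X=FM$, the last term is

$$
\sum_{j,k}\operatorname{tr}(X_j^\top X_k\Phi_{j-k})=\langle FM,FM\Phi\rangle=\langle M,\Gamma M\Phi\rangle.\qquad∎
$$

For $t\ge t'$ we have $\mathbb E[x^\circ(t)x^\circ(t')^\top]=A_0^{t-t'}\Sigma_{K_0}$. So by Lemma 1, the $k$-th terms of $F,G,\Phi,\Psi,\Gamma$, and of $M(K)$ for $K\in\mathcal Q^+$, are at most a polynomial in $\kappa n_K$ times $e^{-|k|/\beta}$. Choose $q_2$ so that $\mu\ge10$ bounds the $\|\cdot\|_1$ norms of all these sequences. Their tails over $|k|>L$ are negligible, and in particular at most $\nu$. Note also that $\nu\le\mu^{-14}$.

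### 6.2 Bounding the Sequence Estimation Error

**Lemma 7.** *With probability at least $1-\delta$,*

$$
\|\hat G-G\|_1,\ \ \|\hat\Phi-\Phi\|_1,\ \ \|\hat\Psi-\Psi\|_1,\ \ \|\hat\Gamma-\Gamma\|_1\ \le\ \nu.\tag{11}
$$

*Proof.* Consider the auxiliary run. The gain is always $K_0$, and the noise and impulses are bounded. By Lemma 1, every entry of every statistic in Step 2 is bounded by some $\sigma'$ that is polynomial in $\kappa n_K\ell$.

Condition on the history before an episode of type $\tau$. Let $(y^\bullet,z^\bullet)$ be the trajectory the episode would follow without its two impulses. It is independent of $(\xi,\xi')$, and

$$
y(t)=y^\bullet(t)+G_t\xi+G_{t-\tau}\xi',\qquad z(t)=z^\bullet(t)+F_t\xi+F_{t-\tau}\xi' .
$$

In particular, $y(t)=y^\bullet(t)$ for $t\le0$. Averaging over the independent signs gives

$$
\begin{aligned}
\mathbb E_{\xi,\xi'}[y(k)\xi^\top]&=G_k,\\
\mathbb E_{\xi,\xi'}[\tfrac12S\xi]&=\sum_{t=0}^{2L}F_t^\top z^\bullet(t),\\
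\mathbb E_{\xi,\xi'}[\tfrac12S\xi'\xi^\top]&=\sum_{j=0}^{2L-\tau}F_j^\top F_{j+\tau}.
\end{aligned}
$$

In the second line, only the part of $S$ that is odd in $\xi$ and even in $\xi'$ contributes. In the third, only the part that is odd in both contributes.

The episode starts at time $-2L$ from a polynomially bounded state. As in Lemma 3, the conditional second moments of $(y^\bullet,z^\bullet)$ at times $t\ge-L$ differ negligibly from those of $(y^\circ,z^\circ)$. The omitted tails of the sums defining $\Psi_k$ and $\Gamma_\tau$ are negligible, because $2L-\tau\ge L$. Hence every statistic has negligible conditional bias.

By Azuma's inequality, each averaged entry is within $\sigma'\sqrt{8\ell/b'}$ of the average of its conditional means, except with probability $2e^{-\ell}$. Each estimated sequence has at most $2L+1$ terms, each with at most $n_K^2$ entries. So, except with probability $\delta/2$, each error in (11) is at most

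$$
(2L+1)\,n_K\,\sigma'\sqrt{8\ell/b'}
$$

plus a negligible amount. For $q_3$ large enough, the displayed term is at most $\nu/2$.

There are $(L+1)b'$ episodes, each taking $O(Ln_Kd_G)$ steps including communication. Sending out the final gain takes $O(n_Kd_G)$ more. The total is at most $(\kappa n_K\ell)^q/\epsilon$. By (6), the true and auxiliary runs agree except with probability $\delta/2$. ∎

### 6.3 Bounding the Surrogate Error

**Lemma 8.** *If (11) holds, then $\mathcal Q^+\subseteq\hat{\mathcal K}\subseteq\mathcal K_{\rm st}$, and $|\hat f-f|\le\mu^{14}\nu$ on $\hat{\mathcal K}$.*

*Proof.* Write $\mathcal E=\hat M-\Delta-\Delta\hat G\hat M$.

*First inclusion.* Let $K\in\mathcal Q^+$, so that $|\Delta|\le\|M\|_1\le\mu$. The sequence $\hat M$ is the truncation to $\{0,\dots,L\}$ of $M'=(I-\Delta\hat G)^{-1}\Delta$, and

$$
M'-M=M'(\hat G-G)M .
$$

Restricting this identity to indices at most $L$ gives $\|\hat M\|_1\le\mu+\mu\nu\|\hat M\|_1$, so $\|\hat M\|_1\le2\mu$. The same identity and the tail bound for $M$ give $\|\hat M-M\|_1\le2\mu^2\nu+\nu\le3\mu^2\nu$. Since $M=\Delta+\Delta GM$,

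$$
\mathcal E=(\hat M-M)-\Delta\hat G(\hat M-M)-\Delta(\hat G-G)M .
$$

Thus $\|\mathcal E\|_1\le3\mu^2\nu(1+2\mu^2)+\mu^2\nu\le\mu^5\nu$, and $K\in\hat{\mathcal K}$.

*Second inclusion.* Let $K\in\hat{\mathcal K}$, so that $|\Delta|\le\|\hat M\|_1\le2\mu$. The residual for the true system,

$$
\mathcal E'=\hat M-\Delta-\Delta G\hat M=\mathcal E+\Delta(\hat G-G)\hat M,
$$

satisfies $\|\mathcal E'\|_1\le2\mu^5\nu$. Multiplying $(I-\Delta G)\hat M=\Delta+\mathcal E'$ on the left by $(I-\Delta G)^{-1}=I+MG$ gives

$$
\hat M=M+\mathcal E'+MG\mathcal E'.\tag{12}
$$

All sequences in (12) are causal. Hence every partial sum $\varrho=\sum_{k\le t}|M_k|$ obeys

$$
\varrho\le2\mu+2\mu^5\nu+2\mu^6\nu\varrho,
$$

and so $\varrho\le3\mu$. Therefore $\|M\|_1\le3\mu$, and $K$ is stabilizing by Lemma 6.

*Error bound.* By (12), $\|\hat M-M\|_1\le2\mu^5\nu(1+3\mu^2)\le\mu^8\nu$. Compare $\hat f$ with (10) by replacing one factor at a time. Every factor has norm at most $3\mu$ and changes by at most $\mu^8\nu$. This gives

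$$
|\hat f(K)-f(K)|\le\big(4\cdot3\mu+4\cdot(3\mu)^3\big)\mu^8\nu\le\mu^{14}\nu.\qquad∎
$$

### 6.4 Proving the Performance Bound

Assume (11). By compactness, $J^*$ is attained at some $K^*\in\mathcal Q\subseteq\hat{\mathcal K}$. By Lemma 8, the gain chosen in Step 4 is stabilizing and satisfies

$$
J(K(0))\le J^*+2\mu^{14}\nu\le J^*+\gamma.
$$

In particular, $K(0)\in\mathcal Q$.

Whenever $K(s)\in\mathcal Q$, Step 5 evaluates $\hat f$ only on $\mathcal Q^+$. By (7), Lemma 8 and $\sum_ja_j=0$,

$$
|g(s)-\nabla J(K(s))|\le2\sqrt{n_K}\,\beta\ell^2\big(\mu^{14}\nu+\beta4^{-\ell}\big)\le\gamma/8 .
$$

So (9) holds at every iteration, by induction with Lemma 5. The descent stops after at most $8\kappa/(\gamma\eta)=128\kappa\beta/\epsilon$ updates, at a gain with $|\nabla J(\hat K)|\le\gamma$ and $J(\hat K)\le J(K(0))$. This proves (5).

The same argument applies with $K(0)=K_0$. Each episode and each evaluation of $\hat f$ takes a number of operations polynomial in $\kappa n_K\ell$, which gives the last claim. ∎

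## 7 Proof of Theorem 3

Let $Q_i=I_4$ and $R_i=I_3$ for all $i$. Writing $x^+$ for the next state, take

$$
x_1^+=u_1+w_1,\qquad x_2^+=u_2+w_2,\qquad x_3^+=x_1+w_3,\qquad x_4^+=u_3-4x_3+w_4 .
$$

The controllers are $u_1=k_1x_1$, $u_2=k_2x_1$ and $u_3=k_3x_2$. The noise has unit variances and $\operatorname{Cov}(w_2,w_3)=\theta$, and its other covariances are zero. The two systems have $\theta=\pm\theta_0$, where $\theta_0=\sqrt\epsilon/4$.

The pair $(A,B)$ is controllable, because $B=[e_1,e_2,e_4]$ and $Ae_1=e_3$. The closed loop is triangular and is stable exactly when $|k_1|<1$. In stationarity, with $\varsigma=1/(1-k_1^2)$,

$$
\begin{gathered}
\mathbb Ex_1^2=\varsigma,\qquad \mathbb Ex_2^2=k_2^2\varsigma+1,\qquad \mathbb Ex_3^2=\varsigma+1,\\
\mathbb Ex_4^2=(k_2k_3-4)^2\varsigma+k_3^2-8\theta k_3+17 .
\end{gathered}
$$

Adding the input costs gives

$$
J_\theta(k)=\frac{2+k_1^2+2k_2^2+k_2^2k_3^2+(k_2k_3-4)^2}{1-k_1^2}+2k_3^2+19-8\theta k_3 .
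$$

Thus $J_\theta(0)=37$, and Assumption 2 holds with $\kappa=37$. Moreover,

$$
J_\theta(k)\ge J_\theta(0,k_2,k_3)=35+2(k_2-k_3)^2+2(k_2k_3-1)^2-8\theta k_3 .
$$

For each goal, no gain succeeds on both systems.

- *Stationarity.* At every stabilizing $k$, the two gradients differ by a vector of norm $16\theta_0=4\sqrt\epsilon$. They cannot both have norm at most $\sqrt\epsilon$.

- *Global optimality.* For $\theta=\theta_0$, the gain $(0,1,1)$ has cost $35-2\sqrt\epsilon$, while every gain with $k_3\le0$ has cost at least $35$. Success therefore requires $k_3>0$. By symmetry, for $\theta=-\theta_0$ it requires $k_3<0$.

Everything the algorithm sees in $T$ steps is a function of its internal randomness and $w(0),\dots,w(T-1)$, and this function is the same for both systems. The Kullback–Leibler divergence between the two laws of these variables is

$$
\mathrm{KL}=\frac{2T\theta_0^2}{1-\theta_0^2}\le\frac{T\epsilon}{7}.
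$$

The Bretagnolle–Huber inequality [24, Theorem 14.2] states that $\mathbb P_+(\mathcal A^c)+\mathbb P_-(\mathcal A)\ge\frac12e^{-\mathrm{KL}}$ for every event $\mathcal A$. Let $\mathcal A$ be the event that the algorithm stops within $T$ steps with a gain that succeeds for $+\theta_0$. Then $2\delta\ge\frac12e^{-T\epsilon/7}$, as claimed. ∎

## 8 Conclusions and Future Work

For distributed learning of decentralized LQ controllers, $\tilde\Theta(1/\epsilon)$ samples are necessary and sufficient to reach squared gradient norm $\epsilon$. The same number is necessary and sufficient to come within $\sqrt\epsilon$ of the global optimum.

Two questions remain. Theorem 1 has local storage and Theorem 2 has a polynomial constant, and we do not know whether one algorithm can have both at rate $1/\epsilon$. The sharp dependence on the dimensions is also open.

## Appendix A: Proof of Lemma 1

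We use the strong stability argument of [25], with complex perturbations. Let $K\in\mathcal Q$ and $\chi=2\kappa^3$. Since $J(K)\le2\kappa$ and $\Sigma_K\succeq\Sigma_w\succeq\kappa^{-1}I$, formula (2) gives

$$
\operatorname{tr}\Sigma_w\le\operatorname{tr}\Sigma_K\le2\kappa^2,\qquad\operatorname{tr}Q\le2\kappa^2,\qquad|K|^2\le\chi .
$$

Hence $\Sigma_K$ has condition number at most $\chi$, and $\Sigma_w\succeq\Sigma_K/\chi$. The Lyapunov equation then gives $A_K\Sigma_KA_K^\top\preceq(1-1/\chi)\Sigma_K$.

Let $K'$ be a complex gain with $|K'-K|\le r_0:=1/(4\kappa\chi^{3/2})$. Then

$$
\|\Sigma_K^{-1/2}A_{K'}\Sigma_K^{1/2}\|\le1-\frac1{2\chi}+\sqrt\chi\,\kappa r_0=1-\frac1{4\chi},
$$

so $\|A_{K'}^t\|\le\sqrt\chi\,e^{-t/(4\chi)}$. Also $|K'|$ and $\|Q_{K'}\|$ are at most a universal power of $\kappa$.

Read the series (2) with plain transposes. Its terms are polynomials in $K'$, and it converges uniformly on this ball. It therefore defines a holomorphic function bounded by a universal power of $\kappa$. Cauchy's estimates bound its first three derivatives by such a power on the ball of radius $r_0/2$. Choose $q_0$ so that $\beta$ exceeds all these bounds, $4\chi$, and $10/r_0$.

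Finally, $\mathcal Q$ is bounded. Any limit point of $\mathcal Q$ lies in one of these balls, so it is stabilizing and $J$ is continuous there. Thus $\mathcal Q$ is closed. ∎

## Appendix B: Proof of Lemma 2

The argument follows Kurdyka [16]. We use four standard facts about semialgebraic sets [26].

1. Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
2. A semialgebraic family of nonempty sets has a semialgebraic selection.
3. Away from finitely many points, a semialgebraic function of one variable is $C^1$ and is locally constant or strictly monotone.
4. In a semialgebraic family, the number of connected components is uniformly bounded.

Fix $n$ and $(m_i,\mathcal I_i)_{i=1}^N$, and let $\vartheta=(A,B,Q,R,\Sigma_w,K_0)$ vary. A gain $K$ is stabilizing exactly when $\Sigma=A_K\Sigma A_K^\top+\Sigma_w$ has a positive definite solution, and that solution is $\Sigma_K$. So $J$ and $\nabla J$ are jointly semialgebraic in $(\vartheta,K)$.

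Let $I_\vartheta$ be the set of values of $J$ not exceeding $J(K_0)$. For $t\in I_\vartheta$, the level set $\{J=t\}$ is compact by Lemma 1, so the infimum $\psi(t)$ is attained. Select a minimizer $k_\vartheta(t)$, semialgebraic in $(\vartheta,t)$.

Remove from $I_\vartheta$ its boundary points and the points where fact 3 fails for some coordinate of $k_\vartheta$. The removed set is finite. The remaining sets form a semialgebraic family, so each consists of at most $\Lambda_1$ open intervals, with $\Lambda_1$ independent of $\vartheta$. On each interval, every coordinate of $k_\vartheta$ is $C^1$, monotone, and bounded by $\beta$.

Differentiating $J(k_\vartheta(t))=t$ gives $1\le\psi(t)\,|k_\vartheta'(t)|$. The integrand of $\Lambda$ vanishes outside $I_\vartheta$. Therefore

$$
\Lambda\le\int_{I_\vartheta}|k_\vartheta'(t)|\,dt\le2\beta n_K\Lambda_1 ,
$$

and we take $\Lambda_0=2n_K\Lambda_1$. ∎
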